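# Regret Bounds for Bayesian Optimization under Contextual Uncertainty with General Distances

Claude

*Autonomous unpublished manuscript*

## Abstract

In Bayesian optimization under contextual uncertainty (BOCU), the objective combines a worst-case expected value with its derivative in the margin. Tay et al. (2024) bounded the regret of Thompson sampling for the total variation distance and conjectured an extension to other distances. We strengthen their bound and extend it to transport distances, to the maximum mean discrepancy (MMD), and to smooth $\phi$-divergences. The last two extensions exclude finitely many margins, and some exclusion is necessary. At *critical* margins the optimal Bayesian regret is $\Theta(T)$ for MMD and $\chi^2$, and $\Theta(T/\ln T)$ for Kullback–Leibler. For an arbitrary convex distance and the squared exponential kernel, Thompson sampling with a backward difference has regret $\tilde{O}(T^{3/4})$ at almost every margin. This exponent is minimax optimal when regret is averaged over margins.

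## 1 Introduction

Bayesian optimization (BO) often has to commit to a decision before a random context is revealed. The BOCU framework of Tay et al. (2024) scores such a decision by $\alpha v+\beta\delta$. Here $v$ is the worst expected value over distributions within margin $\epsilon$ of a reference distribution, and $\delta$ is the right derivative of $v$ in $\epsilon$. Up to constants and logarithms, their Theorem 4.1 bounds the Bayesian regret of their algorithm TS-BOCU by

$$\alpha\Big(\sqrt{T\gamma_T}+\sum_{t\le T}\mathbb E\big[\epsilon_t\max_x\|\mathbf f(x)\|\big]\Big)+\beta\,p_{\min}^{-1}\sqrt{T\gamma_T},\tag{1}$$

where $\gamma_T$ is the maximum information gain and $p_{\min}$ is the smallest context probability. That theorem requires the total variation (TV) distance and a true distribution inside the uncertainty set. For $\alpha>0$ and a constant positive margin, (1) is linear in $T$. On the strength of experiments with MMD, Tay et al. conjectured a similar bound for a general class of distances.

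This paper proves such a bound and identifies its limits. For TV and every other transport distance, we remove the sum over margins, drop the containment assumption, and reduce $p_{\min}^{-1}$ to the optimal $p_{\min}^{-1/2}$. For MMD and smooth $\phi$-divergences we obtain the same rate, up to a logarithm, away from finitely many margins. Those margins occur where the uncertainty set first touches a low-dimensional face of the simplex. There the derivative can develop a spike that no algorithm locates accurately enough. Finally, we treat all convex distances at once.

**Related work.** To our knowledge, (1) is the only earlier regret bound for the full BOCU objective. The case $\beta=0$ is distributionally robust BO, which has been studied for MMD (Kirschner et al., 2020), $\phi$-divergences (Husain et al., 2023) and the Wasserstein distance (Micheli et al., 2025). Gotoh et al. (2020) compute the derivative at margin zero and relate it to a Lagrange multiplier, a relation we use throughout.

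Inatsu et al. (2024) and Inatsu (2025) analyze confidence-bound methods for general robustness measures, including with uncontrolled contexts. Their guarantees take a modulus of continuity of the measure as an input. For $\delta$, finding the modulus is the main difficulty, and sometimes none exists.

For BO without contexts, Scarlett (2018) proves a $\sqrt T$ lower bound. Iwazaki (2025) and Takeno & Iwazaki (2026) improve on $\sqrt{T\gamma_T}$ by using the quadratic shape of a sample path near its maximum. We do not pursue that refinement, since our objectives are nonsmooth and may change every round. Our estimation lemma uses standard tools (Srinivas et al., 2010; Russo & Van Roy, 2014; Kirschner et al., 2020). The new parts are the analysis of $\delta$, the backward-difference argument and the lower bounds.

## 2 Preliminaries

Let $\mathcal X\subset\mathbb R^m$ be compact and convex with nonempty interior, and let $\mathbf c^{(1)},\dots,\mathbf c^{(n)}$ be $n\ge2$ distinct contexts. The function $f$ is a centered Gaussian process (GP) on decision-context pairs. Its kernel $k$ has unit variance and is squared exponential (SE) or Matérn with $\nu>1$. Write $f_i(x)=f(x,\mathbf c^{(i)})$ and $\mathbf f(x)=(f_i(x))_{i\le n}$.

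Let $\Delta$ be the probability simplex, with vertices $\mathbf e_i$, and let $\Delta_S$ be its face supported on $S\subseteq[n]$. For $u\in\mathbb R^n$, put $\operatorname{osc}_S u=\max_{i,j\in S}(u_i-u_j)$ and $\operatorname{osc}u=\operatorname{osc}_{[n]}u$.

We call $d$ a *convex distance* if $D=d(p,\cdot):\Delta\to[0,\infty]$ is convex, lower semicontinuous and zero at the reference distribution $p$. For $\alpha,\beta\ge0$, define

$$v(u,\epsilon)=\min_{D(q)\le\epsilon}q^\top u,\qquad \delta(u,\epsilon)=\lim_{h\downarrow0}\frac{v(u,\epsilon+h)-v(u,\epsilon)}h,\qquad G(u)=\alpha v(u,\epsilon)+\beta\delta(u,\epsilon).$$

The function $v$ is concave and 1-Lipschitz in $u$ for $\|\cdot\|_\infty$. It is convex and nonincreasing in $\epsilon$, so for $\epsilon>0$,

$$0\le\Lambda(u):=-\delta(u,\epsilon)\le\operatorname{osc}(u)/\epsilon.\tag{2}$$

As an infimum of continuous difference quotients, $\delta$ is upper semicontinuous in $u$. Maxima over $\mathcal X$ are therefore attained, and we break ties measurably.

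In round $t$ the learner picks $x_t$. It then sees a context $i_t\sim p_t^*$ and the value $f_{i_t}(x_t)$ with independent $\mathcal N(0,\sigma^2)$ noise. We assume $p^*_{t,i}\ge p_{\min}>0$ for all $t$ and $i$. The triple $(p_t,\epsilon_t,p_t^*)$ may depend on earlier observations. With $G_t$ the objective for $(p_t,\epsilon_t)$ and $T\ge2$, set

$$\mathrm{BayesRegret}(T)=\sum_{t=1}^T\mathbb E\Big[\max_xG_t(\mathbf f(x))-G_t(\mathbf f(x_t))\Big],\qquad \rho_T=\sqrt{\frac{\gamma_T\ln(nT)}{p_{\min}T}}.$$

Here $\gamma_T=\max\frac12\ln\det(I+\sigma^{-2}K_T)$, over the kernel matrices $K_T$ of $T$ inputs. It is polylogarithmic for SE and $O(T^{1-c})$ for Matérn (Srinivas et al., 2010, Theorem 5). The positive constants $C,c$ may change from line to line and never depend on $T$ or on the true context distributions.

## 3 Stability of the First Derivative

We consider two families of distances.

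- A **transport distance** is the optimal transport cost for a nonzero cost matrix $J\ge0$ with zero diagonal. Let $\kappa$ be the least positive difference between two entries in the same row of $J$. This family contains the Wasserstein-1 distance. It also contains TV, $\|p-q\|_1$, with $\kappa=2$.
- A **smooth distance** is an MMD $\sqrt{(q-p)^\top M(q-p)}$ with $M$ positive definite, or a divergence $\sum_ip_i\phi(q_i/p_i)$. We require $\phi\in C^2(0,\infty)$, $\phi(1)=\phi'(1)=0$, and $\inf_{0<t\le b}\phi''(t)>0$ for every $b$, and we set $\phi(0)=\phi(0+)\le\infty$. For smooth distances $p$ has full support, and for divergences $\epsilon>0$.

The smooth family contains the *power divergences*, given by $\phi''(t)=t^{a-2}$ with $0<a\le2$. Up to scaling, $a=\frac12,1,2$ give squared Hellinger, Kullback–Leibler (KL) and $\chi^2$.

For a smooth distance, call $(p,\epsilon)$ **critical** if $\epsilon>0$ and there is a set $S$ with $2\le|S|\le m+1$ such that $\min_{\Delta_S}D=\epsilon$, attained at a point whose support is exactly $S$. For MMD, call the pair *degenerate* if $\epsilon=d(p,\mathbf e_i)$ and $(\mathbf e_i-p)^\top M(\mathbf e_j-\mathbf e_i)=0$ for some $i\ne j$. Degeneracy requires $p$ to lie on one of finitely many hyperplanes. All other pairs are **regular**. For each $p$, all but finitely many margins are regular.

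Let $\theta(u)=\min_{|S|=m+2}\operatorname{osc}_Su$, with $\theta=\infty$ if $n<m+2$. All proofs appear in Appendix A.

**Proposition 3.1.** *Let $u,u'\in\mathbb R^n$ and $\eta=\|u-u'\|_\infty>0$.*

*(a) For a transport distance, any $p$ and any $\epsilon\ge0$, we have $|\Lambda(u')-\Lambda(u)|\le2\eta/\kappa$.*

*(b) For a smooth distance, uniformly over any compact set $\mathcal K$ of regular pairs,*
$$\Lambda(u')-\Lambda(u)\le C\eta+C\|u'\|_\infty\min\{1,\eta/\theta(u')\}.$$

*(c) For a power divergence with $a\le1$, any fixed $(p,\epsilon)$, and all $z>0$,*
$$\Lambda(u')-\Lambda(u)\le 3\max\{\operatorname{osc}u,\operatorname{osc}u'\}/z+C\eta\,\Gamma(z),$$
*where $\Gamma(z)=(1+z)^{a/(2-2a)}$ for $a<1$ and $\Gamma(z)=e^{z/2}$ for $a=1$.*

The second term in (b) is large only when $m+2$ contexts nearly tie. An exact tie imposes $m+1$ equations on $m$ decision variables, so near-ties are rare.

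### 3.1 Critical Margins

At a critical pair, a tie among at most $m+1$ contexts already matters. Define

$$\omega(s)=\begin{cases}s^{(2-2a)/(2-a)}&\text{for power divergences with }a<1,\\ 1/\ln(e+1/s)&\text{for KL},\\ 1&\text{for MMD and power divergences with }a>1,\end{cases}$$

and let $U_\zeta=\{u:\|u-\mathbf 1_{S^c}\|_\infty\le\zeta\}$.

**Proposition 3.2.** *Let $d$ be an MMD or a power divergence, let $(p,\epsilon)$ be critical with set $S$, and let $u\in U_{1/4}$. If $\operatorname{osc}_Su=0$, then $\Lambda(u)=0$. Otherwise $\Lambda(u)\ge c\,\omega(\operatorname{osc}_Su)$.*

## 4 General Regret Bounds

With $h=0$, Algorithm 1 is exactly the TS-BOCU of Tay et al. (2024). We use $h>0$ only in Theorem 4.4. Put $G_t^0=G_t$ and

$$G_t^h(u)=\alpha v(u,\epsilon_t)+\beta\,\frac{v(u,\epsilon_t)-v(u,\epsilon_t-h)}h\qquad(0<h<\epsilon_t).$$

**Algorithm 1** TS-BOCU with step $h$. For $t=1,\dots,T$:

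1. Draw $\tilde f_t$ from the current GP posterior.
2. Play $x_t\in\arg\max_xG_t^h(\tilde{\mathbf f}_t(x))$.
3. Observe the context and the noisy value, and update the posterior.

### 4.1 Theoretical Analysis

**Theorem 4.1.** *In the setting of Section 2, TS-BOCU satisfies the following bounds.*

*(a) For a transport distance and arbitrary $(p_t,\epsilon_t)$,*
$$\mathrm{BayesRegret}(T)\le C\Big(\alpha+\frac\beta\kappa\Big)\sqrt{\frac{T\gamma_T\ln(nT)}{p_{\min}}},$$
*where $C$ depends only on $k$, $\mathcal X$ and $\sigma$.*

*(b) For a smooth distance, if every $(p_t,\epsilon_t)$ lies in a fixed compact set $\mathcal K$ of regular pairs,*
$$\mathrm{BayesRegret}(T)\le C(\alpha+\beta\ln T)\sqrt{\frac{T\gamma_T\ln(nT)}{p_{\min}}},$$
*where $C$ also depends on $d$, $\mathcal K$ and the contexts.*

In the remaining results $(p,\epsilon)$ is constant over time. The lower bounds apply to every algorithm, even one that knows everything except $f$. Call a context *$\bar p$-rare* if its probability is at most $\bar p$ in every round. Every context is 1-rare.

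**Proposition 4.2.** *Let $n=2$, let $p$ be uniform, and let $d$ be TV or smooth. Suppose $0<\epsilon<d(p,\mathbf e_1)$, $\beta>0$, some context is $\bar p$-rare, and $T\ge1/\bar p$. Then every algorithm has regret at least $c\sqrt{T/\bar p}$.*

**Theorem 4.3.** *Let $d$ be an MMD or a power divergence, let $(p,\epsilon)$ be critical with set $S$, and let $\beta>0$.*

*(a) If $\rho_T\le\frac12$, TS-BOCU has regret at most $CT\omega(\rho_T)$.*

*(b) If some context in $S$ is $\bar p$-rare and $T\ge1/\bar p$, every algorithm has regret at least $cT\omega\big((\bar pT)^{-1/2}\big)$.*

**Theorem 4.4.** *(a) Let $d$ be any convex distance, and run Algorithm 1 with $h=\sqrt{\rho_T}$. As $T\to\infty$, the regret is $o(T)$ for all but countably many $\epsilon>0$, and $O(T\sqrt{\rho_T})$ for almost every $\epsilon>0$. Moreover, for a compact interval $I\subset(0,\infty)$ with $h\le\frac12\min I$,*
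$$\int_I\mathrm{BayesRegret}(T)\,d\epsilon\le C\,T^{3/4}\Big(\frac{\gamma_T\ln(nT)}{p_{\min}}\Big)^{1/4},$$
*where $C$ does not depend on $d$ or $p$.*

*(b) Let $n=3$, let $p$ be uniform, let $\beta>0$, and let context 1 be $\bar p$-rare. For each $T\ge1/\bar p$ there are a convex distance and a subset of $[\frac12,1]$ of measure $\frac14$ such that, at each margin in this subset, every algorithm has regret at least $cT^{3/4}\bar p^{-1/4}$.*

Table 1: Regret for the SE kernel. Powers of $T$ below one are stated up to logarithms.

| Distance | Margin | Regret | Matching lower bound |
|---|---|---|---|
| Transport | all | $T^{1/2}$ | two-context example |
| Smooth | regular | $T^{1/2}$ | two-context example |
| Power, $a<1$ | critical | $T^{1/(2-a)}$ | every critical pair |
| KL | critical | $T/\ln T$ | every critical pair |
| MMD; power, $a>1$ | critical | $T$ | every critical pair |
| Any convex distance | almost all | $T^{3/4}$ | worst distance, averaged over margins |

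**Comparison with the earlier bound.** Theorem 4.1(a) applies under the hypotheses of (1). It is sublinear for every sequence of margins, and it does not need $d(p_t,p_t^*)\le\epsilon_t$. Taking $\bar p=p_{\min}$ in the lower bounds shows that, for the SE kernel, the powers of $p_{\min}$ in our bounds are optimal too.

**Scope of the results.** The polynomial upper and lower rates do not match for Matérn kernels, although the rates $T/\ln T$ and $T$ do. Degenerate MMD pairs are not classified. The constant in Theorem 4.1(b) comes from compactness and is not explicit. The distance in Theorem 4.4(b) depends on $T$.

## 5 Examples

**Divergences.** By Jensen's inequality, the minimizer of $D$ on $\Delta_S$ is $p(\cdot\mid S)$. The critical margins are therefore the finite values among

$$p(S)\,\phi\big(1/p(S)\big)+(1-p(S))\,\phi(0),\qquad 2\le|S|\le\min\{m+1,n-1\}.$$

There are none if $\phi(0)=\infty$. For KL they are $\ln(1/p(S))$. Take four contexts, uniform $p$, $m=1$, $\beta>0$ and the SE kernel. The optimal KL regret is then $\Theta(T/\ln T)$ at $\epsilon=\ln2$, and it is $\tilde O(\sqrt T)$ at every other positive margin.

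**MMD.** Let $n=3$, and let $\epsilon$ be the distance from $p$ to the boundary of $\Delta$. The MMD ball is an ellipse inside a triangle, so it touches some edge away from the corners. Thus $(p,\epsilon)$ is critical. Take the SE kernel, $\alpha=0$, $\beta=1$ and $p_t^*=p$. Every hypothesis of (1) holds except the choice of distance, yet all algorithms have linear regret. So (1) is false for MMD without a restriction on the margin. This is consistent with the experiments of Tay et al., which use a finite decision set.

## 6 Conclusion

The conjectured extension of the TS-BOCU bound holds for transport distances at every margin, and for smooth distances at all but finitely many margins. At critical margins the rate is governed by the behavior of the distance near the boundary of the simplex. Convexity alone yields the exponent $3/4$. Matching polynomial rates for Matérn kernels and a treatment of degenerate MMD pairs are left for future work.

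# A Proofs

## A.1 Proof of Proposition 3.1

We start from the multiplier interpretation of $\Lambda$. For $\lambda>0$,

$$\Lambda(u)\le\lambda\iff\text{some minimizer of }u^\top q+\lambda D(q)\text{ over }\Delta\text{ has }D(q)\le\epsilon.\tag{3}$$

Indeed, the left side says that the convex function $F(r)=v(u,r)+\lambda r$ has nonnegative right derivative at $\epsilon$. This is equivalent to $\inf_{0\le r\le\epsilon}F=\inf_{r\ge0}F$. These two infima are the minima of $u^\top q+\lambda D(q)$ with and without the constraint $D(q)\le\epsilon$.

**Part (a).** As in transport duality (Blanchet & Murthy, 2019), the penalized problem separates by rows. Its optimal plans are those that send the mass $p_i$ to minimizers of $j\mapsto u_j+\lambda J_{ij}$.

Take $\lambda>\Lambda(u)$ and $\lambda'>\lambda+2\eta/\kappa$. Let $j$ and $j'$ be minimizers in row $i$ for $(u,\lambda)$ and $(u',\lambda')$ respectively. Adding the two optimality inequalities gives

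$$(\lambda'-\lambda)(J_{ij'}-J_{ij})\le2\eta.$$

Hence $J_{ij'}-J_{ij}<\kappa$, which forces $J_{ij'}\le J_{ij}$. Every optimal plan for $(u',\lambda')$ therefore has transport cost at most that of every optimal plan for $(u,\lambda)$. By (3), $\Lambda(u')\le\lambda'$. Starting from $\Lambda(0)=0$, this shows that $\Lambda$ is finite. Letting $\lambda,\lambda'$ decrease and exchanging $u,u'$ proves (a).

**Setup for smooth distances.** For MMD, $p$ stays away from the boundary of $\Delta$ on $\mathcal K$. So for all sufficiently small $\epsilon$, uniformly on $\mathcal K$,
$$\Lambda(u)=\max\{u^\top w:\mathbf 1^\top w=0,\ w^\top Mw\le1\}.$$
This fixed seminorm satisfies (b). We may thus assume that $\epsilon$ is bounded away from zero and replace $(d,\epsilon)$ by $(d^2/2,\epsilon^2/2)$. The replacement preserves $v$ and divides $\Lambda$ by the original $\epsilon$. We make it here and in Section A.2.

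Now $D$ is strongly convex in all cases, uniformly on $\mathcal K$. Hence
$$q(y)=\arg\min_{q\in\Delta}\{y^\top q+D(q)\}$$
is unique, is Lipschitz in $y$, and is the gradient of the minimum value $P(y)$. Put $R(y)=D(q(y))=P(y)-y^\top q(y)$. By (3), $\Lambda(u)\le\lambda$ if and only if $R(u/\lambda)\le\epsilon$.

Let $A$ be the support of $q=q(y)$. First-order optimality says that

$$y_i+\partial_iD(q)\text{ is the same for all }i\in A.\tag{4}$$

Let $W$ be the space of vectors supported on $A$ with zero sum. Define the positive semidefinite matrix $H$ by
$$z^\top Hz=\max_{w\in W}\{2z^\top w-w^\top\nabla^2D(q)w\}.$$
The maximizer is $Hz$, and $\|H\|\le C$ by strong convexity. Put $V=y^\top Hy$ and $L(y)=\|Hy\|_1/V$, with $L(y)=0$ if $V=0$. For distinct $i,j\in A$,

$$L(y)\le\frac C{\sqrt V},\qquad V\ge\frac{(y_i-y_j)^2}{(\mathbf e_i-\mathbf e_j)^\top\nabla^2D(q)(\mathbf e_i-\mathbf e_j)}.\tag{5}$$

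The first bound follows from $\|Hy\|_2^2\le\|H\|V$. The second follows by restricting $w$ to multiples of $\mathbf e_i-\mathbf e_j$.

**Lemma A.1.** *Suppose $g=\Lambda(u')-\Lambda(u)>0$, and let $h>0$. Then there are $w$ on the segment $[u,u']$ and $\lambda\in[g/3,\Lambda(u')]$ with $\epsilon<R(w/\lambda)<\epsilon+h$ and $g\le3\eta L(w/\lambda)$.*

*Proof.* For $s\in[0,1]$, let $\lambda_s=\Lambda(u)+g(1+s)/3$ and $y_s=(u+s(u'-u))/\lambda_s$. Both $q(y_s)$ and $R(y_s)$ are Lipschitz in $s$.

Consider an interior time at which $q(y_s)$ is differentiable. A vanishing coordinate of $q$ is at its minimum, so it has zero derivative. Thus $\dot q\in W$. The positive coordinates stay positive nearby, so we may differentiate (4) to get $\dot q=-H\dot y$. Therefore $\dot R=-y^\top\dot q=y^\top H\dot y$, that is,

$$\lambda_s\dot R=(u'-u)^\top Hy_s-gV/3.$$

By (3), $R(y_0)\le\epsilon<R(y_1)$. By absolute continuity, some time of differentiability has $\epsilon<R(y_s)<\epsilon+h$ and $\dot R>0$. At that time $Hy_s\neq0$, so $V>0$ and $g<3\eta L(y_s)$. □

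**Lemma A.2.** *There are $C,h>0$ such that $L(y)\le C(1+1/\theta(y))$ whenever $(p,\epsilon)\in\mathcal K$ and $\epsilon<R(y)<\epsilon+h$.*

*Proof.* Otherwise there is a sequence $(p^l,\epsilon^l,y^l)$ with $R(y^l)-\epsilon^l\to0$ and $L(y^l)/(1+1/\theta(y^l))\to\infty$. Pass to a subsequence on which $(p^l,\epsilon^l)\to(p,\epsilon)\in\mathcal K$ and the minimizers $q^l$ converge to some $q$. By continuity, $d(p,q)=\epsilon$. Let $S$ be the support of $q$. For large $l$, it is contained in the support of $q^l$. We reach a contradiction in each of three cases.

*Case 1: $|S|\ge2$.* The Hessian entries indexed by $S$ stay bounded, so (5) gives $L(y^l)\le C/\operatorname{osc}_Sy^l$. If $|S|\ge m+2$, this is at most $C/\theta(y^l)$. If $|S|\le m+1$, then (4) gives $\operatorname{osc}_Sy^l\to\operatorname{osc}_S\nabla D(q)$. This limit is positive, since otherwise $q$ would minimize $D$ on $\Delta_S$ and $(p,\epsilon)$ would be critical. So $L(y^l)$ is bounded.

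*Case 2: $S=\{i\}$ and $d$ is an MMD.* If $q^l=\mathbf e_i$, then $L(y^l)=0$. Otherwise take $j\ne i$ in the support of $q^l$. By (4) and nondegeneracy,
$$|y_j^l-y_i^l|=|(q^l-p^l)^\top M(\mathbf e_j-\mathbf e_i)|\ge c$$
for large $l$. Now (5) bounds $L(y^l)$.

*Case 3: $S=\{i\}$ and $d$ is a divergence.* Fix a large $l$ and drop it from the notation. Put $t_j=q_j/p_j$. Let $b_j=p_j/\phi''(t_j)$ on the support $A$ and $b_j=0$ off it. Then $H=\operatorname{diag}(b)-bb^\top/\mathbf 1^\top b$, with $b_i\ge c$ and all $b_j\le C$. For $j\in A\setminus\{i\}$ we have $t_j\le1$, so $y_j-y_i\ge\phi'(t_i)\ge c$ by (4). Since $H\mathbf 1=0$,

$$\|Hy\|_1\le2\sum_{j\ne i}b_j|y_j-y_i|,\qquad\text{while}\qquad V\ge\frac{(y_j-y_i)^2}{1/b_i+1/b_j}\ge c\,b_j|y_j-y_i|$$

for each such $j$. So $L$ is again bounded. □

**Part (b).** We may assume $g=\Lambda(u')-\Lambda(u)>0$. If $\eta\ge\theta(u')/4$, the claim follows from (2). Otherwise $\theta\ge\theta(u')/2$ on $[u,u']$, because $\theta$ is 2-Lipschitz. Lemmas A.1 and A.2 then give $g\le C\eta(1+2\Lambda(u')/\theta(u'))$, and (2) finishes the proof.

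**Part (c).** Since $\phi'(0+)=-\infty$, the point $q(y)$ has full support. Suppose $R(y)>\epsilon$, and put $s=\operatorname{osc}y$. Comparing $q(y)$ with $p$ in the penalized problem gives $s\ge R(y)>\epsilon$.

Let $t_i$ and $t_j$ be the largest and smallest of the ratios $q_l/p_l$. Then $t_j\le1\le t_i$, and $\phi'(t_i)-\phi'(t_j)=s$ by (4). So $-\phi'(t_j)\le s$. This gives $t_j\ge(1+s)^{-1/(1-a)}$ for $a<1$, and $t_j\ge e^{-s}$ for $a=1$. By (5), $V\ge cs^2t_j^{2-a}$, and hence

$$L(y)\le Cs^{-1}t_j^{-(2-a)/2}\le C\,\Gamma(s).$$

Apply Lemma A.1. If $\operatorname{osc}(w/\lambda)\le z$, then $g\le C\eta\Gamma(z)$. Otherwise $g\le3\lambda\le3\operatorname{osc}(w)/z$. □

## A.2 Proof of Proposition 3.2

Let $q^\circ$ minimize $D$ on $\Delta_S$, so that $D(q^\circ)=\epsilon$ and $\operatorname{osc}_S\nabla D(q^\circ)=0$. Put $\eta=\operatorname{osc}_Su$. If $\eta=0$, then $v(u,r)=\min_iu_i$ for all $r\ge\epsilon$, so $\Lambda(u)=0$.

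Suppose $\eta>0$, and let $\lambda_0$ be a small constant independent of $u$. If $\Lambda(u)\ge\lambda_0$, we are done because $\omega(\eta)\le1$. Otherwise take any $\lambda\in(\Lambda(u),\lambda_0]$, and let $q=q(u/\lambda)$ and $\tau=q(S^c)$. By (3), $D(q)\le\epsilon$.

Let $i\in S$, and let $j\notin S$ have $q_j>0$. Moving mass from $j$ to $i$ cannot improve $q$, and $u_j-u_i\ge\frac12$. Hence
$$\partial_jD(q)\le\partial_iD(q)-\frac1{2\lambda}\le C-\frac1{2\lambda}.$$
For small $\lambda_0$, it follows that:

- $\tau\le C\lambda^{1/(1-a)}$ if $a<1$;
- $\tau\le Ce^{-1/(2\lambda)}$ if $a=1$;
- $\tau=0$ for MMD and for $a>1$, where $\nabla D$ is bounded.

On $\Delta$, the function $D$ is Hölder with exponent $a'$, where $a'=a$ if $a<1$ and $a'=\frac12$ in the other cases. The point $\bar q=q(\cdot\mid S)$ has $\|\bar q-q\|_1=2\tau$, so $D(\bar q)\le D(q^\circ)+C\tau^{a'}$. Strong convexity on $\Delta_S$ gives $\|\bar q-q^\circ\|\le C\tau^{a'/2}$, and hence $\|q-q^\circ\|\le C\tau^{a'/2}$.

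For small $\lambda_0$, the point $q$ thus lies in a neighborhood of $q^\circ$ on which the coordinates in $S$ are positive and their partial derivatives are Lipschitz. By (4),

$$\eta=\lambda\operatorname{osc}_S\nabla D(q)\le C\lambda\tau^{a'/2}.$$

In the three cases this reads $\eta\le C\lambda^{(2-a)/(2-2a)}$, $\eta\le C\lambda e^{-1/(8\lambda)}$ and $\eta=0$. The first two give $\lambda\ge c\,\omega(\eta)$, and the third is a contradiction. Let $\lambda\downarrow\Lambda(u)$. □

## A.3 Proof of Theorem 4.1

Put $\eta_t=\|\tilde{\mathbf f}_t(x_t)-\mathbf f(x_t)\|_\infty$, $\bar\eta=T^{-1}\sum_t\eta_t$, and $B=1+\max_i\sup_x(|f_i|+\|\nabla f_i\|_2)$. Our kernels have $C^1$ sample paths. By Fernique's theorem and a union bound, $\mathbb P(B>s)\le Cne^{-cs^2}$. The next two lemmas are proved in Sections A.7 and A.8.

**Lemma A.3.** *For Algorithm 1 with any step, $\mathbb P(\bar\eta>C\rho_T)\le CT^{-2}$ and $\mathbb E\bar\eta\le C\rho_T$. Here $C$ depends only on $k$, $\mathcal X$ and $\sigma$.*

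**Lemma A.4.** *The variable $\theta_*=\min_x\theta(\mathbf f(x))$ satisfies $\mathbb E[B\,\mathbb 1\{\theta_*\le s\}]\le C\min\{1,s\}$ for all $s>0$.*

Given the past, $f$ and $\tilde f_t$ have the same law and $G_t$ is fixed. Their optimal values therefore have the same mean, which gives the usual posterior sampling identity (Osband et al., 2013):

$$\mathrm{BayesRegret}(T)=\sum_t\mathbb E\big[G_t(\tilde{\mathbf f}_t(x_t))-G_t(\mathbf f(x_t))\big].\tag{6}$$

For (a), $G_t$ is $(\alpha+2\beta/\kappa)$-Lipschitz by Proposition 3.1(a). Lemma A.3 then gives the bound.

For (b), Proposition 3.1(b) and concavity bound (6) by
$$(\alpha+C\beta)T\,\mathbb E\bar\eta+C\beta T\,\mathbb E[B\min\{1,\bar\eta/\theta_*\}].$$
By Cauchy–Schwarz, the event $\bar\eta>C\rho_T$ contributes at most $C/T$ to the last expectation. By Lemma A.4, its complement contributes at most

$$\int_0^1\mathbb E\big[B\,\mathbb 1\{\theta_*\le C\rho_T/s\}\big]\,ds\le C\int_0^1\min\{1,\rho_T/s\}\,ds\le C\rho_T\ln(e+1/\rho_T).$$

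Since $\rho_T\ge cT^{-1/2}$, both contributions are at most $C\rho_T\ln T$. □

## A.4 Proof of Proposition 4.2

All our lower bounds use the following lemma, proved in Section A.9. Let $\Pi$ replace the coordinates in $S$ by their average. Call $u$ *tied* if $\Pi u=u$.

**Lemma A.5.** *Let $2\le|S|\le m+1$ and $\zeta_0,K,c_0>0$. There is $c_1\in(0,1]$, depending only on these quantities and on $k,\mathcal X,\sigma$ and the contexts, with the following property. Let some context in $S$ be $\bar p$-rare, let $T\ge1/\bar p$, and put $\eta_*=c_1(\bar pT)^{-1/2}$. Suppose that, for some $s>0$:*

1. *$G$ is $K$-Lipschitz for $\|\cdot\|_\infty$ on the tied vectors of $U_{\zeta_0}$;*
2. *$G(\Pi u)-G(u)\ge c_0\operatorname{osc}_Su+s$ for all $u\in U_{\zeta_0}$ with $\operatorname{osc}_Su\ge\eta_*$.*

*Then every algorithm has regret at least $c_1sT$.*

For the proposition, take $S=\{1,2\}$. By symmetry, the uncertainty set is $\{p+z(\mathbf e_1-\mathbf e_2):|z|\le r(\epsilon)\}$, where $r$ is concave and nondecreasing. Since $r(\epsilon)<\frac12=\sup r$, its right derivative $r'$ at $\epsilon$ is positive. With $\eta=|u_1-u_2|$,
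$$G(u)=\alpha p^\top u-(\alpha r(\epsilon)+\beta r')\eta.$$
Apply Lemma A.5 with $\zeta_0=1$, $K=\alpha+1$, $c_0=\beta r'/2$ and $s=c_0\eta_*$. □

## A.5 Proof of Theorem 4.3

**Part (a).** If $\omega\equiv1$, then (2) bounds the expected regret in each round by a constant. Otherwise, (6), Proposition 3.1(c) and Lemma A.3 give, for every $z>0$,
$$\mathrm{BayesRegret}(T)\le CT\big(\rho_T+1/z+\rho_T\Gamma(z)\big).$$
Take $z=1/\omega(\rho_T)$ if $a<1$, and $z=\ln(1/\rho_T)$ if $a=1$. Each term in parentheses is then $O(\omega(\rho_T))$.

**Part (b).** By Proposition 3.2, $G=\alpha v$ on the tied vectors of $U_{1/4}$. For the other vectors of $U_{1/4}$, with $\eta=\operatorname{osc}_Su$,
$$G(\Pi u)-G(u)\ge c\beta\omega(\eta)-\alpha\eta.$$
Since $\omega(\eta)/\eta\to\infty$ as $\eta\downarrow0$, this is at least $\eta+\frac12c\beta\omega(\eta)$ on $U_{\zeta_0}$ for small $\zeta_0$. Apply Lemma A.5 with $K=\alpha+1$, $c_0=1$ and $s=\frac12c\beta\omega(\eta_*)$. Finally, $\omega(c_1z)\ge c\,\omega(z)$ for $0<z\le1$. □

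## A.6 Proof of Theorem 4.4

**Part (a).** For $r>0$, define
$$\Phi(r)=\mathbb E\max_x\big[\alpha v(\mathbf f(x),r)+\beta\delta(\mathbf f(x),r)\big],\qquad\Psi(r)=\Phi(r)+2\alpha\,\mathbb E[B]\ln r.$$
Integrating (2) gives, for $r<r'$,

$$v(\mathbf f(x),r')\ge v(\mathbf f(x),r)-2B\ln(r'/r).\tag{7}$$

Since $\delta$ is nondecreasing in the margin, (7) shows that $\Psi$ is nondecreasing. By (2), $\Psi$ is bounded on compact subintervals of $(0,\infty)$, uniformly in $d$ and $p$.

By convexity, the backward difference lies between $\delta(u,\epsilon-h)$ and $\delta(u,\epsilon)$. Hence $G\ge G^h$, and by (7),
$$\mathbb E\max_xG^h(\mathbf f(x))\ge\Phi(\epsilon)-\big[\Psi(\epsilon)-\Psi(\epsilon-h)\big].$$
The function $G^h$ is $(\alpha+2\beta/h)$-Lipschitz. Applying (6) and Lemma A.3 to $G^h$ therefore gives

$$\mathrm{BayesRegret}(T)\le T\big[\Psi(\epsilon)-\Psi(\epsilon-h)\big]+C(\alpha+\beta/h)T\rho_T.$$

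With $h=\sqrt{\rho_T}$, the last term is $O(Th)$. A monotone function is continuous outside a countable set and differentiable almost everywhere, which proves the two pointwise claims. For $I=[\epsilon_1,\epsilon_2]$, the integral claim follows from
$$\int_I[\Psi(\epsilon)-\Psi(\epsilon-h)]\,d\epsilon\le h\,[\Psi(\epsilon_2)-\Psi(\epsilon_1/2)].$$

**Part (b).** We use Lemma A.5 with $S=\{1,2\}$, $\zeta_0=\frac14$, $K=\alpha+\beta$ and $c_0=\beta/12$. Let $N$ be the least positive even integer with $N^{-2}\le\eta_*$, and put $h=1/N$. Then $h\ge\sqrt{\eta_*}/3$.

Set $\psi(r)=2r-r^2/2$. For $0\le r\le1$ and $|z|\le1$, the point
$$q(r,z)=p+\frac{\psi(r)}{12}(1,1,-2)+\frac{zr}{12}(1,-1,0)$$
lies in $\Delta$. Let $\mathcal Q$ be the convex hull of the following points:

- $(q(r,\pm1),r)$ for the grid values $r=0,h,\dots,1$;
- $(q(r,0),r)$ for the midpoints $r$ of the grid cells.

Define $D(q)=\min\{r:(q,r)\in\mathcal Q\}$, with $\min\emptyset=\infty$. This is a convex distance.

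For $u\in U_{1/4}$, put $\eta=|u_1-u_2|$ and $b=(2u_3-u_1-u_2)/12\in[\frac1{12},\frac14]$. On $[0,1]$, the function $v(u,\cdot)-p^\top u$ is the lower convex envelope of the values
$$-b\psi(r)-r\eta/12\ \text{ at grid values},\qquad -b\psi(r)\ \text{ at midpoints}.$$
(The envelope is nonincreasing because the value at $r=1$ is the lowest.) The grid values lie on a convex curve, and the midpoint values lie on or above that curve. So every grid value is on the envelope.

Take a cell in $[\frac12,1]$ with midpoint $\bar r$, and a margin $\epsilon\in[\bar r,\bar r+h/2)$. These margins have total measure $\frac14$. The midpoint value exceeds the chord of its cell by $\bar r\eta/12-bh^2/8$, which is positive when $\eta\ge h^2$. In that case
$$\delta(u,\epsilon)=-b\psi'(\bar r)-\eta/12.$$
The vector $\Pi u$ has the same $b$, and all its values lie on the convex curve $-b\psi$. Hence
$$\delta(\Pi u,\epsilon)=-b\psi'(\bar r+h/4)=-b\psi'(\bar r)+bh/4.$$

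The last formula shows that $G$ is $K$-Lipschitz on tied vectors. Also $v(\Pi u,\epsilon)\ge v(u,\epsilon)$, by concavity and symmetry in the first two coordinates. For $\eta\ge\eta_*$ we therefore have
$$G(\Pi u)-G(u)\ge\beta\eta/12+\beta h/48.$$
Lemma A.5 gives regret at least $c_1\beta hT/48\ge cT^{3/4}\bar p^{-1/4}$. □

## A.7 Proof of Lemma A.3

Let $\sigma_{t-1}(x,i)$ be the posterior standard deviation of $f_i(x)$. It is Lipschitz in $x$ with a kernel-dependent constant, because conditioning only reduces the variance of an increment.

Take a $1/T$-net of $\mathcal X$ with at most $CT^m$ points. Given the past, $\tilde f_{t,i}(x)-f_i(x)\sim\mathcal N(0,2\sigma_{t-1}^2(x,i))$. Unconditionally, each $\tilde f_t$ has the prior law. By a union bound, both of the following hold outside an event of probability $CT^{-2}$:

- $f$ and all the $\tilde f_t$ are $C\sqrt{\ln(nT)}$-Lipschitz in $x$;
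- $|\tilde f_{t,i}(x)-f_i(x)|\le C\sqrt{\ln(nT)}\,\sigma_{t-1}(x,i)$ for all $t$, all $i$ and all net points $x$.

With $s_t=\max_i\sigma_{t-1}(x_t,i)$, we then have
$$\eta_t\le C\sqrt{\ln(nT)}\,(s_t+1/T).\tag{8}$$

Let $Y_t=\sigma^2_{t-1}(x_t,i_t)\in[0,1]$, and let $\mu_t$ be its mean given the past and $x_t$. Then $\mu_t\ge p_{\min}s_t^2$. For every input sequence, $\sum_tY_t\le2\gamma_T/\ln(1+\sigma^{-2})$ (Srinivas et al., 2010, Lemmas 5.3–5.4).

Since $e^{-y}\le1-y/2$ on $[0,1]$, the process $\exp\sum_{s\le t}(\mu_s/2-Y_s)$ is a supermartingale. With probability at least $1-T^{-2}$, therefore,
$$p_{\min}\sum_ts_t^2\le\sum_t\mu_t\le2\sum_tY_t+4\ln T\le C\gamma_T.$$
The last step uses $\gamma_T\ge\frac12\ln(1+T/\sigma^2)$. Together with (8) and Cauchy–Schwarz, this proves the probability bound.

Finally, $\mathbb E\bar\eta^2\le4\,\mathbb EB^2\le C\ln(en)$. The exceptional event thus contributes at most $C\sqrt{\ln(en)}/T\le C\rho_T$ to $\mathbb E\bar\eta$. □

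## A.8 Proof of Lemma A.4

The argument is a quantitative form of Bulinskaya's lemma (see Azaïs & Wschebor, 2009). We may assume $n\ge m+2$ and $s\le1$.

The map $x\mapsto\theta(\mathbf f(x))$ is $2B$-Lipschitz. If $\theta_*\le s$, this map is at most $3s$ within distance $s/B$ of its minimizer. By convexity, that neighborhood has volume at least $c(s/B)^m$ inside $\mathcal X$. Hence

$$\mathbb E[B\,\mathbb 1\{\theta_*\le s\}]\le Cs^{-m}\sum_{|S|=m+2}\int_{\mathcal X}\mathbb E\big[B^{m+1}\mathbb 1\{\operatorname{osc}_S\mathbf f(x)\le3s\}\big]\,dx.$$

Fix $x$, $S$ and $i\in S$, and let $Z=(f_j(x)-f_i(x))_{j\in S\setminus\{i\}}\in\mathbb R^{m+1}$. The kernel is stationary and strictly positive definite, so $Z$ is a nondegenerate Gaussian vector whose law does not depend on $x$.

Gaussian regression gives $f=f^\perp+\sum_jZ_jh_j$, where $f^\perp$ is independent of $Z$. The $h_j$ are combinations of kernel sections, with $C^1$ norms bounded uniformly in $x$. So the moments of $\|f^\perp\|_{C^1}$ are bounded uniformly in $x$. On the event $\|Z\|_\infty\le3s$, we have $B\le C(1+\|f^\perp\|_{C^1})$. By independence, each integrand is at most $C\,\mathbb P(\|Z\|_\infty\le3s)\le Cs^{m+1}$. □

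## A.9 Proof of Lemma A.5

Let $\mathcal H$ be the reproducing kernel Hilbert space of $k$. We use three standard facts.

- For a Matérn kernel, $\mathcal H$ is a Sobolev space, so it contains the restrictions of all smooth compactly supported functions.
- The SE kernel is the product of a decision kernel $k_{\mathcal X}$ and a strictly positive definite context kernel. After rescaling $x$, its space contains $e^{-\|x\|^2/2}$ times any polynomial in $x$ times any function of the context (Steinwart et al., 2006).
- The support of a centered Gaussian measure on a separable Banach space is the closure of its reproducing kernel Hilbert space (van der Vaart & van Zanten, 2008, Lemma 5.1).

Polynomials are dense in $C^1$ on a cube containing $\mathcal X$. So every $C^1$ neighborhood of an affine map $\mathcal X\to\mathbb R^n$ contains $\mathbf f$ with positive probability.

**Step 1: exact ties exist nearby.** Let $\zeta=\min\{\zeta_0,c_0/K\}$. We construct an event $\mathcal A$ of positive probability on which, for every $x\in\mathcal X$, we have $\mathbf f(x)\in U_\zeta$ and there is $x'\in\mathcal X$ with

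$$\mathbf f(x')\text{ tied},\qquad\|\mathbf f(x')-\Pi\mathbf f(x)\|_\infty\le\zeta\operatorname{osc}_S\mathbf f(x).\tag{9}$$

Unmarked norms below are Euclidean. The range $\mathcal Z$ of the orthogonal projection $I-\Pi$ has dimension $|S|-1\le m$. Choose a linear map $P:\mathbb R^m\to\mathcal Z$ with $PP^\top=I_{\mathcal Z}$. Let $\mathcal X$ have diameter $\ell$ and contain the ball of radius $r$ about $x_0$. Choose $\iota,\tau>0$ with
$$\iota(1+\ell)\le r/2,\qquad 2\iota\ell\sqrt n/r\le\zeta,\qquad\tau(\ell+\iota)\le\zeta.$$
Let $\mathcal A$ be the event that
$$\mathbf f(x)=\mathbf 1_{S^c}+\tau\big(P(x-x_0)+\chi(x)\big),$$
where $\|\chi\|\le\iota$ and $\chi$ is $\iota$-Lipschitz. Then $\mathbb P(\mathcal A)>0$, and $\mathbf f(x)\in U_\zeta$ on $\mathcal A$.

Put $\bar\chi=(I-\Pi)\chi$ and $w(x)=(I-\Pi)\mathbf f(x)/\tau=P(x-x_0)+\bar\chi(x)$. If $w(x)=0$, take $x'=x$. Otherwise let $\vartheta=\min\{1,2\|w(x)\|/r\}$. For $z\in\mathcal Z$ with $\|z\|\le r$, set $x_z=x+\vartheta(x_0+P^\top z-x)$, which lies in $\mathcal X$ by convexity. Then

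$$w(x_z)=\vartheta z+(1-\vartheta)w(x)+\bar\chi(x_z)-(1-\vartheta)\bar\chi(x),$$

so $\|z-w(x_z)/\vartheta\|\le r/2+\iota\ell+\iota\le r$. By Brouwer's theorem, the map $z\mapsto z-w(x_z)/\vartheta$ has a fixed point. The corresponding $x'=x_z$ has $w(x')=0$, so $\mathbf f(x')$ is tied. Moreover,

$$\|\mathbf f(x')-\Pi\mathbf f(x)\|=\tau\|\Pi(\chi(x')-\chi(x))\|\le\tau\iota\vartheta\ell\le\frac{2\iota\ell\sqrt n}{r}\operatorname{osc}_S\mathbf f(x).$$

This proves (9).

**Step 2: no algorithm finds a tie accurately.** Let $i\in S$ be $\bar p$-rare, and take $j\in S\setminus\{i\}$. Let $N_t$ count the occurrences of context $i$ before round $t$, so that $\mathbb EN_t\le\bar pT$.

Given the past and $x_t$, the difference $f_i(x_t)-f_j(x_t)$ is Gaussian with variance $\langle g,Q^{-1}g\rangle_{\mathcal H}$, where
$$g=k_{(x_t,i)}-k_{(x_t,j)},\qquad Q=I+\sigma^{-2}\sum_{t'<t}k_{(x_{t'},i_{t'})}\otimes k_{(x_{t'},i_{t'})},$$
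and $k_{(x,i)}$ is the kernel section at $(x,\mathbf c^{(i)})$.

Define a test function by $\varphi(x,l)=\mathbb 1\{l=i\}$ for Matérn, and by $\varphi(x,l)=k_{\mathcal X}(x,x_t)\mathbb 1\{l=i\}$ for SE. In both cases $\|\varphi\|_{\mathcal H}\le C$, $\langle g,\varphi\rangle=1$ and $\langle\varphi,Q\varphi\rangle\le C(1+N_t)$. By Cauchy–Schwarz, the variance is at least $c/(1+N_t)$. Bounding the Gaussian density gives

$$\mathbb P\big(\operatorname{osc}_S\mathbf f(x_t)<\eta_*\big)\le C\eta_*\,\mathbb E\sqrt{1+N_t}\le C\eta_*\sqrt{2\bar pT}\le Cc_1.$$

Choose $c_1$ so that both $c_1$ and $Cc_1$ are at most $\mathbb P(\mathcal A)/2$.

**Step 3: the regret.** In each round, with probability at least $c_1$, the event $\mathcal A$ holds and $\eta=\operatorname{osc}_S\mathbf f(x_t)\ge\eta_*$. The point $x'$ given by (9) for $x=x_t$ then satisfies
$$G(\mathbf f(x'))\ge G(\Pi\mathbf f(x_t))-K\zeta\eta\ge G(\mathbf f(x_t))+s.$$
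Regret is nonnegative on all other outcomes. Summing over the $T$ rounds proves the lemma. □
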